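# An Exact Dimension Reduction Method for Bilinear Programming Problems with Few Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies bilinear programs with $p$ inequality constraints and otherwise free variables. All but $O(p^4)$ variables can be fixed at zero without changing the joint range of the objective and the constraints. For rational data of length $L$, the problem is solved globally and exactly in time $2^{O(p)}L^{O(1)}$, whereas the general bound for $p$ quadratic constraints is $L^{O(p)}$. The reduction also gives a dichotomy for quadratic inequalities whose interaction graphs belong to a subgraph-closed class. If the class has boundedly many loops and bounded cliques, feasibility is decided in time $2^{O(p\log p)}L^{O(1)}$. Otherwise it is W[1]-hard in $p$. Under the exponential time hypothesis, the three exponents have optimal order for bilinear programs, for triangle-free graphs and for the W[1]-hard classes, respectively.

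**MR Subject Classification:** 90C26, 90C20, 68Q27.

**Keywords:** bilinear programming, quadratic maps, dimension reduction, quadratic penalty, fixed-parameter tractability.

## §1 Introduction

In a bilinear program the variables form two blocks, and fixing either block leaves a linear program. Such problems are NP-hard. The classical global methods for them use cutting planes, branch and bound, or reformulation and linearization (see [2,19,21]).

He, Liu and Wang [16] proposed an augmented Lagrangian based semismooth Newton method for the class

$$\begin{array}{ll}\min & F(x,y)=c^Tx+d^Ty\\ \text{s.t.} & g_i(x,y)=\alpha_i+\beta_i^Tx+\gamma_i^Ty+x^TH_iy\le 0,\quad i=1,\dots,p,\end{array}\tag{1}$$

where $x\in\mathbb R^n$ and $y\in\mathbb R^m$. Any bounds on the variables are counted among the $p$ constraints. All test problems in [16] have $p<\min\{n,m\}$. However, the strong second order sufficient condition assumed there fails whenever $p<\max\{n,m\}$. Indeed, the larger block then contains a nonzero direction orthogonal to all constraint gradients, and the Lagrangian has zero curvature along it. This leaves the question of how hard problem (1) is when it has many variables and few constraints.

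The closest earlier results concern general quadratic constraints. Barvinok [4] gave a polynomial-time feasibility test for a fixed number of homogeneous quadratic equations. The algorithm of Grigoriev and Pasechnik [15] decides the feasibility of $p$ quadratic constraints in time $L^{O(p)}$, where $L$ is the input length. Bienstock [6] obtained polynomial-time approximate optimization for fixed $p$ in the presence of an ellipsoidal constraint. In these results the degree of the polynomial grows with $p$, and we know of no better bound for (1). Solvability of bilinear equations is studied in [18], and approximation under bounded treewidth in [7].

In this paper, $p$ is removed from the exponent of $L$. Problem (1) is solved exactly in time $2^{O(p)}L^{O(1)}$, with no constraint qualification, boundedness or genericity assumption (Theorem 4.1). In particular, it is solvable in polynomial time when $p=O(\log L)$. The same bound follows for rank minimization under $p$ linear constraints.

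We also determine which sparsity patterns of quadratic constraints allow such an improvement. The *interaction graph* joins two variables if their product occurs, and has a loop at each variable whose square occurs. The results on feasibility are collected in Table 1.1, where ETH is the exponential time hypothesis and $f$ is an arbitrary function.

**Table 1.1.** Feasibility of $p$ quadratic inequalities

| Interaction graphs | Achievable time | Impossible under ETH |
|---|---|---|
| Bipartite, as in (1) | $2^{O(p)}L^{O(1)}$ | $2^{o(p)}L^{O(1)}$ |
| At most $\ell$ loops and cliques of size at most $\omega$, for fixed $\ell\ge0$, $\omega\ge2$ | $2^{O(p\log p)}L^{O(1)}$ | $2^{o(p\log p)}L^{O(1)}$ |
| Any subgraph-closed class with unbounded loops or cliques | $L^{O(p)}$, by [15] | $f(p)L^{o(p)}$ |

The main structural result is Theorem 3.1. For the graphs in the first two rows, Gaussian elimination selects $p^{O(1)}$ variables such that fixing all others at zero leaves the joint range of the functions unchanged. The proof uses the Hessian of a quadratic penalty function.

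Several ingredients come from earlier work. Separating forms of low and high rank is a standard device in algebra (see [3]), and the role of inertia for quadratic maps is developed in [1]. Proposition 3.2 is a quantitative form of Cvetković's inertia bound [8], proved by the maximal volume principle [14]. Section 4 uses the rank-preserving matrices of Gabizon and Raz [12]. The lower bounds use sum problems as in [9,20] and a matrix construction from [13].

Section 2 fixes notation and recalls known results. Section 3 presents the reduction and proves its exactness. Section 4 gives the global algorithms, Section 5 proves the lower bounds, and Section 6 concludes.

## §2 Preliminaries

This section introduces the combinatorial condition used in the reduction and lists the results needed later.

Norms are Euclidean or spectral. The $N$th largest singular value of a matrix $B$ is $\sigma_N(B)$, taken to be zero if $B$ has fewer than $N$ rows or columns. Index sets as subscripts denote subvectors and submatrices, and $e_j$ is the $j$th unit vector. In statements on running time the data are rational, $L$ is their total bit length, and bit operations are counted.

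Let $Q=(q_1,\dots,q_k):\mathbb R^h\to\mathbb R^k$ be a quadratic map, with

$$q_i(z)=\tfrac12z^TA_iz+a_i^Tz+q_i(0),\qquad A_i=A_i^T.$$

For $\mu\in\mathbb R^k$, put $A(\mu)=\sum_i\mu_iA_i$ and $a(\mu)=\sum_i\mu_ia_i$. Problem (1) corresponds to $z=(x,y)$, $Q=(F,g_1,\dots,g_p)$ and $k=p+1$.

**Definition 2.1.** The interaction graph of $Q$ has vertices $1,\dots,h$ and an edge $jl$ whenever $(A_i)_{jl}\ne0$ for some $i$. The edge is a loop if $j=l$. A set $T$ of vertices is *independent* if $(A_i)_{TT}=0$ for every $i$.

For a positive integer $N$, consider the following condition.

**(R)** Every set of $N$ vertices contains an independent set of $k+1$ vertices.

Condition (R) is vacuous for $N=h+1$, so we always take $N\le h+1$.

**Lemma 2.2.** *For a bipartite graph, (R) holds whenever $N\ge2k+1$. For a graph with at most $\ell$ loops and no clique of more than $\omega$ vertices, it holds whenever $N\ge\ell+\binom{k+\omega}{\omega}$.*

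The first statement is the pigeonhole principle. The second follows by discarding the vertices with loops and applying the Erdős–Szekeres bound on Ramsey numbers [11].

The next lemma recalls two algorithms, from [5, Section 14.2] and [15, Theorem 1.2] respectively. Their outputs are represented exactly by real algebraic numbers.

**Lemma 2.3.** *Let all polynomials below have integer coefficients of bit length at most $L_0$.*

*(a) Let $P_0,P$ have $r$ variables and degree at most $D\ge2$. In time $D^{O(r)}L_0^{O(1)}$ one can decide whether $P=0$ has a real solution, compute the infimum of $P_0$ on the solution set, decide whether it is attained, and compute a minimizer if it is.*

*(b) For a quadratic map $Q:\mathbb R^h\to\mathbb R^k$, one can decide in time $(2h)^{O(k)}L_0^{O(1)}$ whether $Q=0$ has a real solution.*

Let $V_n(s)$ be the $n\times k$ matrix with entries $s^{jl}$, where $1\le j\le n$ and $1\le l\le k$. The following lemma is from [12], and its short proof is included.

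**Lemma 2.4.** *For $M\in\mathbb R^{k\times n}$, the matrices $MV_n(s)$ and $M$ have the same range for all but at most $nk^2$ real numbers $s$.*

**Proof.** Let $r=\operatorname{rank}M\ge1$. Identify a row vector $w$ with the polynomial $\sum_jw_j\xi^j$. The row space of $M$ has a basis $f_1,\dots,f_r$ with degrees $d_1<\dots<d_r\le n$. In the expansion of $\det(f_i(s^l))_{i,l\le r}$, a permutation $\pi$ contributes a term of degree $\sum_id_i\pi(i)$. By the rearrangement inequality, only the identity gives the largest degree. The determinant is therefore a nonzero polynomial of degree at most $nk^2$. Away from its roots, $MV_n(s)$ has rank $r$. □

A problem is *fixed-parameter tractable* in $p$ if it can be solved in time $f(p)L^{O(1)}$ for a computable $f$. A W[1]-hard problem is not of this kind unless FPT = W[1]. ETH asserts that, for some $\delta>0$, 3-SAT with $r$ variables cannot be solved in time $O(2^{\delta r})$.

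**Lemma 2.5.** *(a) Deciding whether the vertex set of a graph can be partitioned into $\kappa$ closed neighborhoods is W[1]-hard in $\kappa$.*

*(b) Under ETH there is $\delta>0$ such that Subset Sum, with $r$ positive integers and a target all less than $4^r$, cannot be solved in time $O(2^{\delta r})$.*

Part (a) is the hardness of Perfect Code [9]. Part (b) follows from the sparsification lemma [17] and the textbook reduction, which turns a 3-SAT formula with $u$ variables and $v$ clauses into $2(u+v)$ integers of at most $u+v$ decimal digits.

## §3 Reduction method and its exactness

This section constructs a small set $J$ of variables and proves that the other variables are not needed to attain any value of $Q$.

**Algorithm 3.1.**

**Step 1** Given $Q$ and $N$, set $E_0=\operatorname{span}\{a_1,\dots,a_k\}$ and $t:=0$.

**Step 2** Compute the subspace
$$\Lambda_t=\{\mu\in\mathbb R^k\mid A(\mu)e_j\in E_t,\ j=1,\dots,h\}$$
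by imposing the $h$ conditions one at a time. Let $C_t$ be the set of indices $j$ whose condition lowers the dimension.

**Step 3** Set $E_{t+1}=E_t+\operatorname{span}\{A_ie_j\mid 1\le i\le k,\ j\in C_t\}$.

**Step 4** If $t\ge N-1$ and $\Lambda_t=\Lambda_{t-N+1}$, go to Step 5. Otherwise set $t:=t+1$ and return to Step 2.

**Step 5** Set $\Lambda=\Lambda_t$, $E=E_{t+1}$ and $C=C_{t-N+1}\cup\dots\cup C_t$. Choose a set $D$ of $\dim E$ indices such that $v\mapsto v_D$ is injective on $E$. Output $J=C\cup D$.

Two propositions are needed before exactness can be proved. The first describes the output and does not use (R).

**Proposition 3.1.** *Algorithm 3.1 terminates with $|J|\le3Nk^3$, and runs in polynomial time on rational data. Moreover, there is a constant $K_0>0$ such that*

*(a) $A(\nu)z+a(\mu)\in E$ for all $\nu\in\Lambda$, $\mu\in\mathbb R^k$ and $z\in\mathbb R^h$;*

*(b) $\|v\|\le K_0\|v_J\|$ for all $v\in E$;*

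*(c) $\operatorname{dist}(\mu,\Lambda)\le K_0\,\sigma_N(A(\mu)_{JJ})$ for all $\mu\in\mathbb R^k$.*

**Proof.** The spaces $E_t$ increase, and hence so do the spaces $\Lambda_t$. The algorithm stops as soon as one of the dimensions $0,\dots,k$ has occurred $N$ times among the $\Lambda_t$. Thus it performs at most $N(k+1)$ iterations. Since $|C_t|\le k-\dim\Lambda_t$, we have $\sum_t|C_t|\le Nk(k+1)/2$. Therefore
$$|J|\le Nk+k+\tfrac12Nk^2(k+1)\le3Nk^3.$$
Every $E_t$ is spanned by vectors taken from the input. Each iteration can thus be carried out by Gaussian elimination on input entries, and bit lengths do not accumulate. This proves the time bound.

Statement (a) holds because $a(\mu)\in E_0$ and the columns of $A(\nu)$ lie in $E_t$. By the choice of $D$, there is a linear map $R$ with $Rv_J=v$ for every $v\in E$, which gives (b).

For (c) we may assume $\Lambda\ne\mathbb R^k$. Let $t$ be the final index, put $s=t-N+1$, and let $\Pi$ be the orthogonal projector onto $E_s^\perp$. Let $M(\mu)$ be the matrix with columns $\Pi A(\mu)e_j$, $j\in C$. It is linear in $\mu$ and vanishes on $\Lambda=\Lambda_s$.

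Suppose that $\mu\notin\Lambda$. For each $r=s,\dots,t$ we have $\Lambda_r=\Lambda$, and the conditions indexed by $C_r$ already define $\Lambda_r$. Hence some $j_r\in C_r$ satisfies
$$A(\mu)e_{j_r}\in E_{r+1}\setminus E_r.$$
These $N$ vectors are linearly independent modulo $E_s$, so $\sigma_N(M(\mu))>0$. By homogeneity and compactness of the unit sphere of $\Lambda^\perp$, there is $\eta>0$ such that
$$\sigma_N(M(\mu))\ge\eta\operatorname{dist}(\mu,\Lambda)\quad\text{for all }\mu.\tag{2}$$
The columns $A(\mu)e_j$, $j\in C$, lie in $E$. Consequently $M(\mu)=\Pi R\,A(\mu)_{JC}$. Since $C\subseteq J$,
$$\sigma_N(M(\mu))\le\|R\|\,\sigma_N(A(\mu)_{JJ}).$$
Together with (2), this proves (c). □

The second proposition shows that, under (R), a matrix with few eigenvalues below $-1$ is within a bounded distance of a matrix of rank less than $N$.

**Proposition 3.2.** *Let $B$ be a symmetric matrix of order $r$. Suppose that every set of $N$ indices contains a set $T$ with $|T|=k+1$ and $B_{TT}=0$. If $B+I$ has at most $k$ negative eigenvalues, then $\sigma_N(B)\le3r^2$.*

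**Proof.** Put $\tilde B=B/(2r)$ and $\Delta(S)=\det\tilde B_{SS}$, with $\Delta(\emptyset)=1$. Choose $S$ to maximize $|\Delta(S)|$ over all index sets. Let $X=(\tilde B_{SS})^{-1}$, and let $Y$ be the Schur complement of $\tilde B_{SS}$ in $\tilde B$. The identities of Jacobi and Schur give
$$\det X_{TT}=\frac{\Delta(S\setminus T)}{\Delta(S)}\quad(T\subseteq S),\qquad \det Y_{TT}=\frac{\Delta(S\cup T)}{\Delta(S)}\quad(T\cap S=\emptyset).$$
Thus all principal minors of the symmetric matrices $X$ and $Y$ have modulus at most $1$. The minors of orders one and two show that all entries have modulus at most $\sqrt2$. Hence
$$\|X\|\le\sqrt2\,r,\qquad\|Y\|\le\sqrt2\,r.\tag{3}$$

By (3), every eigenvalue of $B_{SS}$ has modulus at least $\sqrt2$. Suppose that $|S|\ge N$. Then the quadratic form of $B_{SS}$ vanishes on a subspace of dimension $k+1$. This subspace meets the span of the eigenvectors with positive eigenvalues only at zero. So $B_{SS}$ has at least $k+1$ negative eigenvalues, all less than $-1$. It follows that $B+I$ is negative definite on a subspace of dimension $k+1$, contrary to the hypothesis.

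Therefore $|S|<N$. Subtracting $Y$ from the diagonal block of $\tilde B$ complementary to $S$ leaves a matrix of rank $|S|$. By (3),
$$\sigma_N(B)\le2r\|Y\|\le3r^2.\qquad\square$$

**Theorem 3.1.** *Suppose that $Q:\mathbb R^h\to\mathbb R^k$ satisfies (R), and let $J$ be the output of Algorithm 3.1, so that $|J|\le3Nk^3$. There is a constant $K$, depending on $Q$ and $J$, such that for every $z^0\in\mathbb R^h$ some $u\in\mathbb R^h$ satisfies*
$$Q(u)=Q(z^0),\qquad u_j=0\ \ (j\notin J),\qquad\|u\|\le K\|z^0\|.$$

**Proof.** If $J$ is empty, then $E=\{0\}$ and $\Lambda=\mathbb R^k$, so $Q$ is constant and $u=0$ works. Otherwise let $J'$ be the complement of $J$ and put $b=Q(z^0)$. For $\rho>0$ and $\tau\ge1$, define
$$\Psi_{\rho,\tau}(z)=\frac\rho2\|Q(z)-b\|^2+\frac12\|z_J\|^2+\frac\tau2\|z_{J'}\|^2,\qquad\phi(\rho,\tau)=\min_z\Psi_{\rho,\tau}(z).$$
The minimum exists because $\Psi_{\rho,\tau}(z)\ge\frac12\|z\|^2$.

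We first prove that there is a constant $K_2$, independent of $b$, $\rho$ and $\tau$, such that every minimizer $z$ satisfies
$$\tau\|z_{J'}\|\le K_2\|z\|.\tag{4}$$
Put $\mu=\rho(Q(z)-b)$ and $w=A(\mu)z+a(\mu)$. The first order condition is
$$w_J=-z_J,\qquad w_{J'}=-\tau z_{J'}.\tag{5}$$
The second order condition, restricted to the variables in $J$, is
$$A(\mu)_{JJ}+I+\rho\sum_{i=1}^k(\nabla q_i(z))_J(\nabla q_i(z))_J^T\succeq0.\tag{6}$$
The sum in (6) has rank at most $k$. Hence $A(\mu)_{JJ}+I$ has at most $k$ negative eigenvalues. Proposition 3.2 and Proposition 3.1(c) now give
$$\operatorname{dist}(\mu,\Lambda)\le3K_0|J|^2.$$

Let $\nu$ be the projection of $\mu$ onto $\Lambda$. Then $\|A(\mu-\nu)\|\le K_1$ for a constant $K_1$ independent of $b$, $\rho$ and $\tau$. Write
$$w=v+A(\mu-\nu)z,\qquad v=A(\nu)z+a(\mu).$$
By Proposition 3.1(a), $v\in E$. By Proposition 3.1(b) and (5),
$$\|v\|\le K_0\|v_J\|\le K_0(1+K_1)\|z\|.$$
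Thus $\|w\|\le K_2\|z\|$ with $K_2=K_0(1+K_1)+K_1$, and (4) follows from (5).

Next we increase $\tau$. Evaluate $\Psi_{\rho,2\tau}$ at a minimizer $z$ of $\Psi_{\rho,\tau}$. Using (4) and $\frac12\|z\|^2\le\phi(\rho,\tau)$, we obtain
$$\phi(\rho,2\tau)\le\phi(\rho,\tau)+\frac\tau2\|z_{J'}\|^2\le\Big(1+\frac{K_2^2}{\tau}\Big)\phi(\rho,\tau).$$
Also $\phi(\rho,1)\le\Psi_{\rho,1}(z^0)=\frac12\|z^0\|^2$. Hence, with $K=\exp(K_2^2)$,
$$\phi(\rho,2^r)\le\frac12\|z^0\|^2\prod_{i=0}^\infty\big(1+2^{-i}K_2^2\big)\le\frac12K^2\|z^0\|^2\tag{7}$$
for all $\rho>0$ and all integers $r\ge0$.

Finally, let $u^r$ minimize $\Psi_{2^r,2^r}$. By (7), we have $\|u^r\|\le K\|z^0\|$, $Q(u^r)\to b$ and $u^r_{J'}\to0$. Any accumulation point $u$ has the required properties. □

**Corollary 3.1.** *In problem (1), all but $O(p^4)$ variables can be fixed at zero without changing the range of $(F,g_1,\dots,g_p)$. For rational data these variables are found in polynomial time. One choice preserves feasibility, the optimal value and its attainment for all values of $\alpha_1,\dots,\alpha_p$.*

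**Proof.** Apply Lemma 2.2 and Theorem 3.1 with $k=p+1$ and $N=\min\{2k+1,h+1\}$. Algorithm 3.1 does not use the constant terms of $Q$. □

The augmented Lagrangian in [16] depends on $(x,y)$ only through $(F,g_1,\dots,g_p)$. Its dual function is therefore preserved as well, for every multiplier and every penalty parameter.

## §4 Global method and its complexity

This section first uses the block structure of (1) to lower the number of variables to $O(p)$. It then treats general graphs with boundedly many loops and bounded cliques.

**Algorithm 4.1.**

**Step 1** Set $k=p+1$ and reduce problem (1) by Corollary 3.1. Let $n$ and $m$ now denote the reduced block sizes.

**Step 2** For each pair of integers $1\le s\le nk^2+1$ and $1\le t\le mk^2+1$, substitute $x=V_n(s)u$ and $y=V_m(t)v$. Use Lemma 2.3(a) to solve
$$\inf\Big\{F(x,y)\ \Big|\ \sum_{i=1}^p\big(g_i(x,y)+w_i^2\big)^2=0,\ \ u,v\in\mathbb R^k,\ w\in\mathbb R^p\Big\}.\tag{8}$$

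**Step 3** If all problems (8) are infeasible, report infeasibility. Otherwise return the least of their infima. If one of them attains this value, return the corresponding $(x,y)$, with zeros for the deleted variables. If none does, report that there is no minimizer.

The following proposition justifies Step 2. Its second part shows that almost any single substitution suffices if twice as many columns are used.

**Proposition 4.1.** *Let $Q:\mathbb R^{n_1}\times\dots\times\mathbb R^{n_\chi}\to\mathbb R^k$ be affine in each of its $\chi$ blocks.*

*(a) The range of $Q$ is the union of the ranges of the maps*
$$(u_1,\dots,u_\chi)\mapsto Q\big(V_{n_1}(s_1)u_1,\dots,V_{n_\chi}(s_\chi)u_\chi\big)$$
*over the integers $1\le s_i\le n_ik^2+1$.*

*(b) For almost all tuples of matrices $S_i\in\mathbb R^{n_i\times2k}$, the map $Q(S_1u_1,\dots,S_\chi u_\chi)$ has the same range as $Q$.*

**Proof.** Let $x\in\mathbb R^n$ be one block, let $y$ collect the others, and write $Q(x,y)=M(y)x+Q(0,y)$.

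(a) Given $(x,y)$, Lemma 2.4 provides an integer $1\le s\le nk^2+1$ and a vector $u$ with $M(y)V_n(s)u=M(y)x$. Replacing $x$ by $V_n(s)u$ changes neither $Q(x,y)$ nor the other blocks. Do this for each block in turn.

(b) We use the choice and fiber dimension theorems for semialgebraic sets (see [10]). The range $\Sigma$ of $Q$ is semialgebraic and has dimension at most $k$. There is a semialgebraic map $b\mapsto y(b)$ on $\Sigma$ with $b\in Q(\mathbb R^n,y(b))$. Consider
$$\mathcal B=\{(b,S)\in\Sigma\times\mathbb R^{n\times2k}\mid\operatorname{rank}M(y(b))S<\operatorname{rank}M(y(b))\}.$$
Fix $b$ and let $r=\operatorname{rank}M(y(b))$. If $r=0$, the fiber of $\mathcal B$ over $b$ is empty. Otherwise it is the inverse image, under a linear surjection, of the set of $r\times2k$ matrices of rank less than $r$. Its codimension is then $2k-r+1\ge k+1$. Therefore $\dim\mathcal B\le2kn-1$.

For almost every $S$, it follows that $M(y(b))S$ and $M(y(b))$ have the same range for all $b\in\Sigma$. Thus $Q(Su,y)$ has range $\Sigma$. Repeat the argument for each block. The set of tuples that preserve the range is semialgebraic, so Fubini's theorem completes the proof. □

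The identity map on $\mathbb R^k$ shows that $2k$ in part (b) cannot be replaced by a number less than $k$.

**Theorem 4.1.** *Let problem (1) have rational data, with coefficients of bit length at most $L_0$. Algorithm 4.1 decides feasibility, computes the infimum exactly (possibly $-\infty$), decides whether it is attained, and returns a global minimizer if one exists. It is deterministic and runs in time*
$$L^{O(1)}+2^{O(p)}L_0^{O(1)}.$$

**Proof.** By Corollary 3.1 and Proposition 4.1(a), the set of objective values of feasible points of (1) is the union of the corresponding sets for the finitely many problems (8). This proves correctness.

Step 1 takes time $L^{O(1)}$ and leaves $n+m=O(p^4)$. Hence there are $p^{O(1)}$ problems (8). Each has $3p+2$ variables and degree at most four. After denominators are cleared, its coefficients have bit length $p^{O(1)}L_0$. By Lemma 2.3(a), each is solved in time $2^{O(p)}L_0^{O(1)}$. Real algebraic numbers can be compared in time polynomial in the lengths of their representations (see [5]), so Step 3 obeys the same bound. □

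**Corollary 4.1.** *With rational data, each of the following problems can be solved exactly in time $2^{O(p)}L^{O(1)}$:*

*(a) minimizing the rank of a real $n\times m$ matrix subject to $p$ linear equations or inequalities;*

*(b) minimizing a polynomial subject to $p$ polynomial inequalities, when the variables are given in a fixed number $\chi$ of blocks and all the polynomials are affine in each block.*

**Proof.** A matrix has rank at most $r$ exactly when it equals $UV^T$ with $U\in\mathbb R^{n\times r}$ and $V\in\mathbb R^{m\times r}$. For each $r\le\min\{n,m\}$, this substitution gives at most $2p$ constraints of the form in (1). Theorem 4.1 proves (a).

For (b), Proposition 4.1(a) gives $L^{O(1)}$ problems of the form (8), each with $\chi(p+1)+p$ variables and degree at most $\max\{4,2\chi\}$. Apply Lemma 2.3(a). □

Let $\mathcal G$ be a class of graphs, with loops allowed, that is closed under isomorphism and under deletion of vertices and edges. Denote by FEAS($\mathcal G$) the problem of deciding whether $p$ quadratic inequalities $q_i(z)\le0$ have a real solution, given that their interaction graph belongs to $\mathcal G$. A bound on a quadratic objective counts as one more inequality. Call $\mathcal G$ *thin* if both the numbers of loops and the sizes of cliques in its members are bounded.

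A thin class can have unbounded chromatic number, so Corollary 4.1(b) need not apply to it. Theorem 3.1 still does.

**Theorem 4.2.** *If $\mathcal G$ is thin, then FEAS($\mathcal G$) can be solved in time $2^{O(p\log p)}L^{O(1)}$, with constants depending on $\mathcal G$.*

**Proof.** By Lemma 2.2, condition (R) holds with $k=p$ and with $N$ bounded by a polynomial in $p$. Theorem 3.1 reduces the system, in polynomial time, to at most $3Np^3$ variables. Replace the inequalities by the $p$ quadratic equations $q_i(z)+w_i^2=0$. Lemma 2.3(b) decides their solvability in time $(2Np)^{O(p)}L^{O(1)}$. □

## §5 Lower bounds

This section shows that thinness is necessary and that the exponents in Section 4 have optimal order, under the stated complexity assumptions. An equation is always counted as two inequalities.

Let $Z_1,\dots,Z_\kappa$ be finite sets of nonnegative integers and let $\theta$ be an integer. Consider the $3\kappa+1$ equations
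$$\sum_{a\in Z_i}u_{ia}^2=1,\quad\sum_{a\in Z_i}a\,u_{ia}^2=s_i,\quad\sum_{a\in Z_i}a^2u_{ia}^2=s_i^2\quad(i=1,\dots,\kappa),\qquad\sum_{i=1}^\kappa s_i=\theta.\tag{9}$$
They imply $\sum_a(a-s_i)^2u_{ia}^2=0$, and hence $s_i\in Z_i$. Conversely, any choice of $s_i\in Z_i$ with sum $\theta$ extends to a solution with all $u_{ia}\in\{0,1\}$. Thus (9) is solvable exactly when $\theta\in Z_1+\dots+Z_\kappa$.

Collecting the variables in $z\in\mathbb R^h$, we write (9) as
$$\sum_{j=1}^hc_{ij}z_j^2+\psi_i(z)=0,\qquad i=1,\dots,3\kappa+1,\tag{10}$$
where the $\psi_i$ are affine. Every edge of its interaction graph is a loop.

**Theorem 5.1.** *If the subgraph-closed class $\mathcal G$ is not thin, then FEAS($\mathcal G$) is W[1]-hard in $p$. Under ETH it cannot be solved in time $f(p)L^{o(p)}$ for any function $f$. Consequently, unless FPT = W[1], FEAS($\mathcal G$) is fixed-parameter tractable in $p$ if and only if $\mathcal G$ is thin.*

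**Proof.** We first express (10) as an instance of FEAS($\mathcal G$) with $p=\Theta(\kappa)$.

*Case 1.* Suppose that the numbers of loops are unbounded. Then $\mathcal G$ contains every graph whose edges are all loops, and (10) is already such an instance.

*Case 2.* Suppose that the cliques are unbounded. Then $\mathcal G$ contains every graph without loops. Introduce new variables by the equations $v_0=\sum_jz_j$ and $v_i=\sum_jc_{ij}z_j$. In (10), substitute
$$\sum_jc_{ij}z_j^2=v_0v_i-\sum_j\sum_{l\ne j}c_{ij}z_jz_l.$$
This gives an equivalent system of $6\kappa+3$ equations without squares.

Now take a graph on $\{1,\dots,r\}$. Encode each closed neighborhood $U$ by the integer $\sum_{j\in U}(\kappa+1)^j$. Let every $Z_i$ be the set of these integers, and put $\theta=\sum_{j=1}^r(\kappa+1)^j$. Adding $\kappa$ such integers produces no carries in base $\kappa+1$. Hence (9) is solvable exactly when $\kappa$ closed neighborhoods partition the vertex set. Lemma 2.5(a) gives W[1]-hardness.

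Next take an instance of Subset Sum as in Lemma 2.5(b), with target $\theta$, and fix $\kappa$. Split the $r$ integers into $\kappa$ groups of size at most $\lceil r/\kappa\rceil$, and let $Z_i$ be the set of subset sums of the $i$th group. The resulting instance has $p=\Theta(\kappa)$. For large $r$, its length and construction time are $2^{O(r/\kappa)}$. An algorithm with time $f(p)L^{o(p)}$ would therefore solve Subset Sum in time $O(2^{\delta r})$ once $\kappa$ is a sufficiently large constant. This contradicts Lemma 2.5(b).

The last assertion follows together with Theorem 4.2. □

For triangle-free graphs, the squares in (10) have to be removed without creating triangles. We use the following construction from generalized Kneser graphs (see Golovnev and Haviv [13]).

**Proposition 5.1.** *In time polynomial in $h$ one can construct a rational symmetric $h\times h$ matrix $W$, with unit diagonal and rank $O(h^{0.95})$, whose nonzero off-diagonal entries form a triangle-free graph.*

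**Proof.** Let $t\ge1$ be the least integer with $\binom{6t}{3t}\ge h$. Index the rows and columns by $h$ distinct subsets of $\{1,\dots,6t\}$ of size $3t$, and put
$$W_{ST}=\frac1{(2t)!}\prod_{j=t}^{3t-1}\big(|S\cap T|-j\big).$$
Then $W_{SS}=1$. For $S\ne T$, the entry is nonzero only if $|S\cap T|<t$. Three sets with such pairwise intersections would have a union of more than $6t$ elements, so there is no triangle.

Each row is a multilinear polynomial of degree at most $2t$ in the indicator vector of $T$. By the entropy bound for binomial sums,
$$\operatorname{rank}W\le\sum_{j\le2t}\binom{6t}{j}\le(27/4)^{2t}<46^t.$$
Minimality of $t$ gives $h\ge64^{t-1}/(6t)$. Since $46<64^{0.95}$, the rank is $O(h^{0.95})$. □

**Theorem 5.2.** *Assume ETH.*

*(a) Feasibility of problem (1) cannot be decided in time $2^{o(p)}L^{O(1)}$.*

*(b) If $\mathcal G$ is the class of triangle-free graphs without loops, then FEAS($\mathcal G$) cannot be solved in time $2^{o(p\log p)}L^{O(1)}$.*

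**Proof.** Take an instance of Subset Sum as in Lemma 2.5(b), with integers $b_1,\dots,b_r$ and target $\theta$.

(a) The equations $x_j=y_j$ and $x_j=x_jy_j$ for $j=1,\dots,r$, together with $\sum_jb_jx_j=\theta$, encode the instance with $p=4r+2$ constraints. The claim follows from Lemma 2.5(b).

(b) For large $r$, put $t=\lfloor(\log_2r)/25\rfloor$ and $\kappa=\lceil r/t\rceil$. Split the integers into $\kappa$ groups of size at most $t$, and form (10) from their sets of subset sums. It has $h\le\kappa(2^t+1)=O(r^{1.04})$ variables. The matrix $W$ of Proposition 5.1 then has rank $O(r^{0.988})$. Let $\hat W$ consist of a maximal linearly independent set of its rows.

Replace $z$ by four vectors $z^{(1)},\dots,z^{(4)}\in\mathbb R^h$. For each of the three differences $w=z^{(i)}-z^{(i+1)}$, impose
$$\hat Ww=0,\qquad w^T(W-I)w=0.\tag{11}$$
The first condition gives $Ww=0$, and the second then gives $w=0$. So (11) says exactly that the four vectors are equal. In (10), replace $z_j^2$ by $z_j^{(1)}z_j^{(4)}$ and $\psi_i(z)$ by $\psi_i(z^{(1)})$. The new system is solvable exactly when (10) is.

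Since $W-I$ has zero diagonal, the new interaction graph has no loops. Its edges are of two kinds:

- edges $z_j^{(i)}z_l^{(i')}$ with $|i-i'|\le1$, $j\ne l$ and $W_{jl}\ne0$;
- edges $z_j^{(1)}z_j^{(4)}$, which form a matching.

A triangle with three edges of the first kind would give a triangle in the graph of $W$. Any other triangle would have exactly one edge of the second kind. Its remaining two edges would lead from the first vector to the fourth, which is impossible. Thus the graph is triangle-free.

The system has length polynomial in $r$, and
$$p=O(\kappa+\operatorname{rank}W)=O(r/\log r).$$
An algorithm with time $2^{o(p\log p)}L^{O(1)}$ would solve Subset Sum in time $2^{o(r)}$, contrary to Lemma 2.5(b). □

**Remark.** It is essential in Theorem 4.1 that all constraints are counted and have the form in (1). If sign constraints are not counted, replace $u_{ia}^2$ in (9) by a nonnegative variable and $s_i^2$ by $s_is_i'$ with $s_i'=s_i$. The problem becomes W[1]-hard.

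One additional ball constraint has the same effect. Every solution of (9) satisfies $\|z\|^2\le R$, where $R=\kappa(1+\max a^2)$ and the maximum is over all $a\in\bigcup_iZ_i$. For $x,y\in\mathbb R^{h+1}$, the constraints $\|x\|^2+\|y\|^2\le2R$ and $x^Ty\ge R$ say that $x=y$ and $\|x\|^2=R$. With the last coordinate as a slack, each $z_j^2$ in (10) can then be replaced by $x_jy_j$.

## §6 Conclusions

The exponential part of the cost of solving problem (1) depends only on its number of constraints. Linear algebra removes all but $O(p^4)$ variables, and a global solution, when one exists, is obtained in time $2^{O(p)}L^{O(1)}$. Among subgraph-closed sparsity patterns, and unless FPT = W[1], quadratic feasibility is fixed-parameter tractable in $p$ exactly when loops and cliques are bounded.

These are results in exact arithmetic, and no numerical performance is claimed. In particular, the constant $K$ in Theorem 3.1 depends on the data and may be large. It remains open whether the selection of variables can be made numerically stable, and whether Theorem 4.2 extends to polynomials of higher degree.
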